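# SOLVING THE SMOOTH CONVEX MINIMAX PROBLEM DIRECTLY WITH ONE GRADIENT PER ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem

$$\underset{x\in W}{\text{minimize}}\ M_f(x)=\max_{1\le i\le m}f_i(x),$$

where $W\subset R^n$ is a compact convex set of diameter $D$, and the $f_i$ are convex with $L$-Lipschitz gradients within distance $D$ of $W$. Charalambous and Conn gave a convergence theorem, with no rate, for a method based on the gradients of nearly active functions. They assumed a unique solution and strict complementarity.

We give a deterministic method that needs neither assumption. At each trial point it asks for the value of $M_f$ and for the index and gradient of one active function. With $K=LD^2/\varepsilon$, it reaches accuracy $\varepsilon$ in $O(m\log 2m+\sqrt{mK})$ such calls. The best earlier bound known to us that is independent of the dimension and of the size of the gradients is $O(m\sqrt K)$. In high dimension every deterministic method needs $\Omega(m+\sqrt{mK})$ calls, so our bound has optimal order when $K\ge m\log^2 2m$.

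A second method, for the unconstrained problem with known bounds on its constants, needs only values and arbitrary subgradients of $M_f$. It attains the same bound up to logarithmic factors, which involve the size of the gradients. Only oracle calls are counted, and auxiliary problems are assumed to be solved exactly.

## 1. Introduction.

The problem to be solved is

$$\mathbf P\qquad \underset{x\in W}{\text{minimize}}\ M_f(x)=\max_{i\in[M]}f_i(x),\qquad [M]=\{1,\dots,m\}.\tag{1.1}$$

Although the $f_i$ are smooth, $M_f$ usually has a corner at the solution. Charalambous and Conn [5] treat the corners directly. Their algorithm follows a ridge by projecting along the gradients of nearly active functions, and then corrects towards that ridge.

Their main result [5, Theorem 2] concerns convex, twice differentiable $f_i$ with a unique minimax solution at which strict complementarity holds. It states that, with exact line searches and a small enough activity tolerance, bounded iterates converge to the solution. It does not say how many gradients are needed. We determine this number, up to a constant in the high accuracy range, by means of a different algorithm.

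Let $G$ bound the gradients on $W$, and put $K=LD^2/\varepsilon$. The later work most relevant here falls into four groups.

The first gives local results. Variable metric methods [10] converge superlinearly under regularity conditions at the solution, and higher-order cutting-plane models [7] do so under a growth condition. The first-order methods of [6] and [11] converge locally at a nearly linear or linear rate under structural assumptions.

The second linearizes every $f_i$ at every iteration. Nesterov's method [19, §2.3] takes $O(\sqrt K)$ iterations, and hence $O(m\sqrt K)$ gradients.

The third samples the functions at random [1], [3], [4]. These upper bounds all contain a power of $GD/\varepsilon$. For example, [4] uses $\tilde O(mK^{1/3}+(GD/\varepsilon)^2)$ evaluations of individual functions. That model also charges for finding an active function, and in it $\Omega(mK^{1/3}+\sqrt{mK})$ evaluations are necessary [3].

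The fourth, which is closest to this paper, sees $M_f$ through one subgradient at a time. The classical bounds are $O((GD/\varepsilon)^2)$ for the subgradient method and $O(n\log(GD/\varepsilon))$ for the center of gravity method [12], [20]. Zhang and Sra [24] showed that bundle methods can exploit unknown smooth pieces, and Lin and Zhang [14], [15] accelerated them. The underlying observation is that two of any $m+1$ trial points lie in the same piece. To our knowledge, the best bound obtained in this way has order $m\sqrt K$, or $m\sqrt{L/\mu}$ per halving of the error under quadratic growth with constant $\mu$. Those results cover a wider class of piecewise smooth functions than (1.1).

For a maximum of smooth convex functions we replace the factor $m$ in these bounds by $\sqrt m$, at the price of an additive term nearly linear in $m$. Theorem 1 does this when the oracle names the active function. Theorem 2 does it, up to logarithms, for unconstrained problems when the oracle does not. Theorem 3 shows that, in high dimension, no deterministic method improves on $\sqrt m$.

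The idea is as follows. Suppose an affine minorant of $f_i$ falls short of $f_i(u)$ by $h$. Then its slope is within $\sqrt{2Lh}$ of $\nabla f_i(u)$, so raising it towards the tangent at $u$ improves it on a whole neighborhood of $u$. We keep one minorant for each function. A logarithmic barrier gives each minorant enough weight for such a correction to raise the value of the model by a fixed amount. Thus every repeated visit to a piece makes progress, whereas the pairing argument guarantees progress only once in $m+1$ calls.

Each iteration ends in one of two steps. A *serious step* moves the current point, and a *null step* improves the model. The model is never discarded, and its total loss of value over all serious steps is small. This keeps logarithms out of the term $\sqrt{mK}$.

## 2. Notation.

Norms are Euclidean and $\log$ is the natural logarithm. The set $W$ is compact and convex with diameter $D>0$, and

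$$W'=\{x:\operatorname{dist}(x,W)\le D\}.$$

We write $M^*$ for the optimal value of $\mathbf P$, $x^*$ for a solution, and $x^0\in W$ for the starting point. A point $x\in W$ is *$\varepsilon$-optimal* if $M_f(x)\le M^*+\varepsilon$. The *tangent* of $f$ at $u$ is the affine function $f(u)+\langle\nabla f(u),\cdot-u\rangle$.

We use two oracles.

* The *active oracle* at $u$ returns $M_f(u)$, some index $i$ with $f_i(u)=M_f(u)$, and $\nabla f_i(u)$.
* The *subgradient oracle* at $u$ returns $M_f(u)$ and an arbitrary $g\in\partial M_f(u)$.

For $I\subseteq[M]$, let $\Sigma(I)$ be the set of probability vectors in $R^m$ supported on $I$. Given affine functions $\ell_i$, $i\in I$, and $p\in\Sigma(I)$, we put $\ell_p=\sum_{i\in I}p_i\ell_i$. Finally, $q=\lceil\log_2m\rceil$.

## 3. The algorithms.

THE BARRIER ALGORITHM. This uses the active oracle. Its parameters are an integer $T\ge1$ and an estimate $\hat L>0$ of $L$.

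*Step 0.* Set $S=T+q$ and

$$a_k=\frac m{4\hat L}\begin{cases}2^{k-q-1},&1\le k\le q,\\ k-q,&q<k\le S,\end{cases}\qquad A_k=\sum_{j=1}^ka_j,\qquad A_0=0,$$

$$\eta=\frac{D^2}{4mS},\qquad \kappa=\frac{\eta}{A_S\hat LD^2},\qquad B(p)=\sum_{i=1}^m\log(p_i+\kappa).$$

Set $k=1$ and $v^0=x^0$. Call the oracle at $x^0$, obtaining an index $i$. Put $I=\{i\}$, and let $\ell_i$ be the tangent of $f_i$ at $x^0$.

*Step 1. Solve the model.* Define

$$u(w)=\frac{A_{k-1}x^{k-1}+a_kw}{A_k},$$

$$\Psi(w,p)=A_k\ell_p(u(w))+\tfrac12\|w-v^{k-1}\|^2+\eta B(p).\tag{3.1}$$

Find the saddle point $(w,p)$ of $\Psi$, minimizing over $w\in W$ and maximizing over $p\in\Sigma(I)$. Let $V$ be the saddle value, and put $u=u(w)$.

*Step 2. Test the model.* Call the oracle at $u$, obtaining an index $i$ and the tangent $t$ of $f_i$ at $u$. If

$$A_k\,[M_f(u)-\ell_p(u)]\le2m\eta,\tag{3.2}$$

go to Step 3. Otherwise go to Step 4.

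*Step 3. The serious step.* Set $x^k=u$ and $v^k=w$. If $k=S$, stop with $x^S$. Otherwise increase $k$ by one and go to Step 1.

*Step 4. The null step.* If $i\notin I$, add $i$ to $I$ and set $\ell_i=t$. If $i\in I$, make the *correction*

$$\ell_i\leftarrow\ell_i+\frac{t-\ell_i}{\max(1,mp_i)}.\tag{3.3}$$

Go to Step 1.

*Choice of parameters.* Given $\varepsilon$, run the algorithm with $T=2^j(q+1)$, $j=0,1,\dots$, and $\hat L=\varepsilon mT^2/(8D^2)$. Abandon any run that is about to exceed $146\,mS$ calls. Return the output of the first run that finishes.

THE CENTROID ALGORITHM. This uses the subgradient oracle and is meant for unconstrained problems. It is given $m$, $L$, $G$ and a bound $R$ on $\|x^0-x^*\|$. Here $W$ is the ball of radius $2R$ about $x^0$, and $\Lambda=\log(16GR/\varepsilon)$.

*Step 0.* Set $x=x^0$ and $\Delta=GR/4$, and evaluate $M_f(x)$.

*Step 1. Begin a stage.* If $4\Delta\le\varepsilon$, stop with $x$. Otherwise set

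$$T=\left\lceil\sqrt{\frac{LR^2}{m\Lambda\Delta}}\right\rceil,\qquad H=2mT\Lambda,\qquad \sigma^2=\frac{R^2}{2H},\qquad P=R^n.$$

Let $\gamma$ be the normal distribution with mean $x^0$ and variance $\sigma^2$ in every direction.

*Step 2.* Let $w$ be the centroid of $\gamma$ restricted to $P$. If $w\notin W$, or if more than $5H$ cuts have been made in this stage, halve $\Delta$ and go to Step 1.

*Step 3.* Call the oracle at $u=x+(w-x)/T$, obtaining $g$. If $g=0$, stop with $u$. If $M_f(u)\le M_f(x)-\Delta/T$, take the serious step $x\leftarrow u$. Otherwise make the *cut*

$$P\leftarrow P\cap\{y:\langle g,y-w\rangle\le0\}.$$

Go to Step 2.

**Remarks on the algorithms.** (i) The function (3.1) is continuous, strictly convex in $w$ and strictly concave in $p$, so the saddle point exists and is unique. For fixed $p$, the best $w$ is a projection onto $W$. Finding the saddle point is therefore a smooth concave maximization in at most $m$ variables, and it needs no oracle calls.

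(ii) The serious steps of the barrier algorithm are those of Güler's accelerated proximal point method [9]. Keeping one minorant per function and mixing in new tangents comes from randomized methods for sums [17], [21], which were accelerated in this way in [13]. Barriers on cuts are familiar from analytic center methods [8]. What we add is the use of the barrier to guarantee progress from whichever function happens to be active, and the accounting across serious steps in Proposition 4.

(iii) The centroid algorithm is a Gaussian variant of the center of gravity method [12], [20]. Centers of localization sets were combined with accelerated methods by Bubeck and Lee [2]. Exact centroids are expensive, and we offer this algorithm only as a bound on the number of calls.

## 4. Theoretical results.

We make the following assumptions. The second is used only for the centroid algorithm.

*Assumption 1.* Each $f_i$ is convex and differentiable on $R^n$, and $\nabla f_i$ is $L$-Lipschitz on $W'$.

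*Assumption 2.* $M_f$ has a minimizer $x^*$ over $R^n$ with $\|x^*-x^0\|\le R$, and $W$ is the ball of radius $2R$ about $x^0$. Moreover $\|\nabla f_i\|\le G$ on $W$ for all $i$, and $0<\varepsilon<GR$.

Assumption 1 holds for some $L$ whenever the $f_i$ are convex and twice continuously differentiable. We begin with a standard consequence of smoothness.

**PROPOSITION 1.** *Let $f$ be convex on $R^n$ with $L$-Lipschitz gradient on $W'$. Let $\ell$ be a convex combination of tangents of $f$ at points of $W$. For $u\in W$ put $h=f(u)-\ell(u)$ and $d=\nabla f(u)-\nabla\ell$. Then*

$$\frac{\|d\|^2}{2L}\le h\le\frac{LD^2}2.\tag{4.1}$$

*Proof.* The upper bound holds for each tangent, and hence for $\ell$. Also $\|d\|\le LD$, so $y=u-d/L$ lies in $W'$. Therefore

$$\ell(u)-\frac{\langle\nabla\ell,d\rangle}L=\ell(y)\le f(y)\le f(u)-\frac{\langle\nabla f(u),d\rangle}L+\frac{\|d\|^2}{2L},$$

which is the lower bound. ∎

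Propositions 2–5 concern one run of the barrier algorithm. All its trial points lie in $W$, and each $\ell_i$ is a convex combination of tangents of $f_i$ at such points. In particular $\ell_p\le M_f$.

Subtracting a common constant from the $f_i$ changes none of the iterates, so in these proofs we take $M^*=0$. We write

$$E_k=A_kM_f(x^k)\ge0,\qquad s^k=v^k-v^{k-1}.$$

The definition of the weights gives

$$a_1\le\frac1{4\hat L},\qquad a_k^2\le\frac{mA_k}{2\hat L},\qquad \frac{mT^2}{8\hat L}\le A_S\le\frac{mT^2}{2\hat L}.\tag{4.2}$$

The ratios $r_k=a_{k+1}/a_k$ are nonincreasing and at most $2$.

**PROPOSITION 2.** *For any $\hat L>0$, after the $k$th serious step,*

$$E_k+\tfrac12\sum_{j=1}^k\|s^j\|^2\le D^2.\tag{4.3}$$

*Consequently a run that finishes returns a point with $M_f(x^S)-M^*\le8\hat LD^2/(mT^2)$.*

*Proof.* Let $p$ and $\ell_p$ be those in use at the $k$th serious step. The point $v^k$ minimizes $a_k\ell_p(w)+\frac12\|w-v^{k-1}\|^2$ over $W$. Hence

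$$a_k\ell_p(w)\ge a_k\ell_p(v^k)-\langle s^k,w-v^k\rangle\qquad\text{for all }w\in W.\tag{4.4}$$

By (3.2) and $\ell_p\le M_f$,

$$a_k\ell_p(v^k)=A_k\ell_p(x^k)-A_{k-1}\ell_p(x^{k-1})\ge E_k-E_{k-1}-2m\eta.\tag{4.5}$$

Take $w=x^*$ in (4.4) and use $\ell_p(x^*)\le0$. Together with (4.5) this gives

$$E_k-E_{k-1}-2m\eta\le\langle s^k,x^*-v^k\rangle=\tfrac12\|v^{k-1}-x^*\|^2-\tfrac12\|v^k-x^*\|^2-\tfrac12\|s^k\|^2.$$

Summing, and using $E_0=0$ and $2m\eta S=D^2/2$, we obtain (4.3). The last claim follows from (4.2). ∎

**PROPOSITION 3.** *Let Assumption 1 hold and let $\hat L\ge L$. No null step decreases $V$, and each correction increases $V$ by at least $\eta/4$.*

*Proof.* Adding an index enlarges $\Sigma(I)$, which cannot decrease $V=\max_p\min_w\Psi$.

Now consider a correction, and write $A=A_k$, $a=a_k$. Since $p$ maximizes $\Psi(w,\cdot)$, there is a number $z$ such that

$$A\ell_j(u)+\frac\eta{p_j+\kappa}\le z\qquad(j\in I),$$

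with equality when $p_j>0$. Multiplying by $p_j$ and summing gives $z\le A\ell_p(u)+m\eta$.

Let $i$ be the index returned by the oracle, and put $h=M_f(u)-\ell_i(u)$. The inequality for $j=i$ yields

$$Ah\ge A\,[M_f(u)-\ell_p(u)]-m\eta+\frac\eta{p_i+\kappa}.\tag{4.6}$$

Because (3.2) has failed, $Ah>m\eta$ and $(p_i+\kappa)Ah>\eta$. By (4.1) and the choice of $\kappa$ we have $\kappa Ah\le\eta/2$. It follows that, with $\beta=\min(p_i,1/m)$,

$$\beta Ah\ge\eta/2.\tag{4.7}$$

The correction adds $\beta(t-\ell_i)$ to $\ell_p$. Put $d=\nabla t-\nabla\ell_i$. For $w'\in W$,

$$A\,(t-\ell_i)(u(w'))=Ah+a\langle d,w'-w\rangle.$$

Before the correction, strong convexity gives $\Psi(w',p)\ge V+\frac12\|w'-w\|^2$. Keeping the same $p$, we see that the new saddle value $V^+$ satisfies

$$V^+\ge V+\beta Ah+\min_{\xi\in R^n}\left\{\tfrac12\|\xi\|^2+a\beta\langle d,\xi\rangle\right\}=V+\beta Ah-\tfrac12a^2\beta^2\|d\|^2.$$

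By (4.1), (4.2) and $\beta\le1/m$,

$$\tfrac12a^2\beta^2\|d\|^2\le a^2\beta^2\hat Lh\le\tfrac12\beta Ah.$$

Hence $V^+\ge V+\beta Ah/2\ge V+\eta/4$, by (4.7). ∎

A serious step changes the function $\Psi$ and may lower $V$. The next proposition bounds the total loss.

**PROPOSITION 4.** *Let $V_k$ be the saddle value at the $k$th serious step, and let $V_k'$ be the next saddle value computed. In a run that finishes,*

$$\sum_{k=1}^{S-1}(V_k-V_k')\le6D^2.$$

*Proof.* With $p$ as at the $k$th serious step,

$$V_k=A_k\ell_p(x^k)+\tfrac12\|s^k\|^2+\eta B(p).\tag{4.8}$$

The step leaves the $\ell_i$ unchanged. Using the same $p$ in the next model, we get

$$V_k'\ge A_k\ell_p(x^k)+\eta B(p)+\min_{w\in W}\left\{a_{k+1}\ell_p(w)+\tfrac12\|w-v^k\|^2\right\}.$$

By (4.4), the minimum is at least $r_ka_k\ell_p(v^k)-\frac12r_k^2\|s^k\|^2$. Now (4.5) and $r_k\le2$ give

$$V_k-V_k'\le\tfrac52\|s^k\|^2+4m\eta+r_k(E_{k-1}-E_k).$$

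The first terms sum to at most $5D^2$ by (4.3). The second terms sum to at most $4m\eta S=D^2$. Summation by parts shows that the third terms have a nonpositive sum, since $E_0=0$, $E_k\ge0$, and $r_k$ is positive and nonincreasing. ∎

**PROPOSITION 5.** *Let Assumption 1 hold and let $\hat L\ge L$. Then the run finishes within $146\,mS$ calls.*

*Proof.* For fixed $k$ the value $V$ is bounded above, since $\ell_p\le M_f$. By Proposition 3 there are only finitely many null steps for each $k$, so the run finishes.

Consider the first iteration that does not add an index to $I$. It has $k=1$. If it is a serious step, then

$$A_1[M_f(u)-\ell_p(u)]\le2m\eta\le D^2/2.$$

If it is a correction, then (4.6), (4.1) and (4.2) bound the same quantity by $A_1h+m\eta\le D^2/8+D^2/4$. Since $M_f(u)\ge0$, in either case this iteration has

$$V\ge-D^2+\eta m\log\kappa.$$

At the last iteration, (4.8) and (4.3) give

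$$V\le D^2+\eta m\log(1+\kappa).$$

Let $N_c$ be the number of corrections. Propositions 3 and 4 imply

$$\frac{N_c\,\eta}4\le8D^2+\eta m\log(1+1/\kappa),$$

that is, $N_c\le128\,mS+4m\log(1+1/\kappa)$.

By (4.2), $1/\kappa=4mSA_S\hat L\le2m^2S^3$. As $m\le2^S$,

$$\log(1+1/\kappa)\le\log3+2S\log2+3\log S\le4S.$$

Thus $N_c\le144\,mS$. There are also $S$ serious steps, and at most $m$ calls that add an index, including the initial call. The total is at most $146\,mS$. ∎

For the centroid algorithm we need two published facts.

(F1) If a probability measure on $R^n$ has a log-concave density, then every closed half-space containing its centroid has measure at least $1/e$. This is the log-concave form of Grünbaum's inequality; see [16].

(F2) Under a centered normal distribution, the measure of a finite intersection of slabs $\{\xi:|\langle b,\xi\rangle|\le c\}$ is at least the product of their measures. This is Šidák's inequality [22].

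**PROPOSITION 6.** *Let Assumptions 1 and 2 hold. Suppose a stage of the centroid algorithm begins with $M_f(x)-M^*\le4\Delta$. Then it makes at most $12\,mT\Lambda$ calls. It either finds a minimizer or ends with $M_f(x)-M^*\le2\Delta$.*

*Proof.* There are at most $4T$ serious steps and at most $5H+1$ cuts. Since $\Lambda>\log16$, this gives the bound on the calls. If $g=0$ occurs, then $u$ is a minimizer.

Suppose instead that the stage ends with $M_f(x)-M^*>2\Delta$. Then this inequality holds throughout the stage, and $x$ takes at most $2T$ values. With each value we associate the point

$$u^*=x+(x^*-x)/T\in W.$$

Consider a cut, made with the data $x,w,u,g$. Since $g\in\partial M_f(u)$, there is a convex combination $f$ of the functions active at $u$ with $\nabla f(u)=g$. Then $f(u)=M_f(u)$. By convexity and the failure of the test in Step 3,

$$f(u^*)\le M_f(u^*)<M_f(x)-2\Delta/T<f(u)-\Delta/T.$$

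Put $d=g-\nabla f(u^*)$. Proposition 1, applied at $u^*$ to the tangent of $f$ at $u$, gives

$$f(u^*)\ge f(u)+\frac{\langle g,x^*-w\rangle}T+\frac{\|d\|^2}{2L}.$$

Therefore

$$\langle g,x^*-w\rangle\le-\Delta-\frac{T\|d\|^2}{2L}.\tag{4.9}$$

Let $j$ be the number of cuts in the stage. Let $C$ be the set of all $\xi$ satisfying

$$|\langle\nabla f_i(u^*),\xi\rangle|\le\Delta/2\qquad\text{for every }i\text{ and every }u^*,\tag{4.10}$$

$$|\langle d,\xi\rangle|\le2\sigma\|d\|\qquad\text{for every cut}.\tag{4.11}$$

The choice of $T$ ensures that $4\sigma^2\le\Delta T/L$. Hence, for $\xi\in C$ and every cut,

$$\langle g,\xi\rangle\le\frac\Delta2+\sqrt{\frac{\Delta T}L}\,\|d\|\le\Delta+\frac{T\|d\|^2}{2L}.$$

Comparison with (4.9) shows that $x^*+C$ is contained in the final set $P$.

Let $\gamma_0$ be the translate of $\gamma$ with mean zero. A standard normal variable $Z$ satisfies $\Pr(|Z|\le2)>0.95$, and $\Pr(|Z|\le c)\ge c/2$ for $0\le c\le1$. So each slab (4.11) has $\gamma_0$-measure at least $0.95$. Since $\sigma\le R$ and $\varepsilon/4<\Delta\le GR/4$, each of the at most $2mT$ slabs (4.10) has measure at least $\Delta/(4GR)\ge e^{-\Lambda}$. By (F2),

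$$\gamma_0(C)\ge e^{-H}(0.95)^j.$$

Put $b=x^*-x^0$. Because $C$ is symmetric,

$$\gamma(x^*+C)=e^{-\|b\|^2/(2\sigma^2)}\int_C\cosh\frac{\langle b,\xi\rangle}{\sigma^2}\,d\gamma_0(\xi)\ge e^{-H}\gamma_0(C).$$

We conclude that

$$\gamma(P)\ge e^{-2H}(0.95)^j.\tag{4.12}$$

On the other hand, (F1) gives $\gamma(P)\le(1-1/e)^j$. Since $\log\big(0.95/(1-1/e)\big)>0.4$, it follows that $j\le5H$.

The stage must therefore have ended because $\|w-x^0\|>2R$. The half-space $\{y:\langle y-w,w-x^0\rangle\ge0\}$ then has $\gamma$-measure at most $e^{-4H}$. By (F1), $\gamma(P)\le e^{1-4H}$. But (4.12) with $j\le5H$ gives $\gamma(P)\ge e^{-2.3H}$. These bounds are incompatible, because $H>5$. ∎

We can now prove the main results.

**THEOREM 1.** *Let Assumption 1 hold, let $\varepsilon>0$, and put $K=LD^2/\varepsilon$. With the parameters chosen as in §3, and without knowledge of $L$, the barrier algorithm returns an $\varepsilon$-optimal point after at most*

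$$584\,\max\left\{m(1+\lceil\log_2m\rceil),\ \sqrt{32\,mK}\right\}$$

*calls to the active oracle.*

*Proof.* By Proposition 2, any run that finishes returns an $\varepsilon$-optimal point. By Proposition 5, a run is not abandoned if $\hat L\ge L$, that is, if $T^2\ge8K/m$. The last value $T'$ tried therefore satisfies

$$T'\le\max\{q+1,\ 2\sqrt{8K/m}\}.$$

Each run makes at most $146\,m(T+q)\le292\,mT$ calls, and the values of $T$ sum to at most $2T'$. ∎

**COROLLARY 1.1.** *Let Assumption 1 hold, and let $X^*$ be the solution set of $\mathbf P$.*

(a) *If $X^*$ is a single point, the points returned in Theorem 1 converge to it as $\varepsilon\to0$.*

(b) *For arbitrary $X^*$, let $y^j$ be the point returned for the functions $f_i+\|\cdot-x^0\|^2/(2j)$ with accuracy $1/j^2$. Then $y^j$ converges to the point of $X^*$ nearest to $x^0$.*

(c) *Suppose that $M_f(x)-M^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ on $W$, and that $\mu>0$ and a bound $\varepsilon_0\ge M_f(x^0)-M^*$ are known. Then restarting the method produces points $y^j$ with $M_f(y^j)-M^*\le2^{-j}\varepsilon_0$, at a cost of $O(m\log2m+\sqrt{mL/\mu})$ calls each. These points converge R-linearly to a point of $X^*$.*

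*Proof.* Part (a) follows from the compactness of $W$.

For (b), note that the added term does not change which functions are active. Let $z^j$ solve the $j$th modified problem, and let $\bar x$ be the point of $X^*$ nearest to $x^0$. Strong convexity gives $\|y^j-z^j\|^2\le2/j$. Comparing $z^j$ with $\bar x$ gives

$$\|z^j-x^0\|\le\|\bar x-x^0\|,\qquad M_f(z^j)\le M^*+D^2/(2j).$$

So $\bar x$ is the only limit point of $z^j$.

For (c), put $y^0=x^0$, $\varepsilon_j=2^{-j}\varepsilon_0$ and $\rho_j=\sqrt{2\varepsilon_j/\mu}$. If $y^j$ is $\varepsilon_j$-optimal, the set $W_j=\{x\in W:\|x-y^j\|\le\rho_j\}$ meets $X^*$. Obtain $y^{j+1}$ by applying Theorem 1 on $W_j$ with accuracy $\varepsilon_j/2$. The corresponding $K$ is at most $16L/\mu$. Finally $\|y^{j+1}-y^j\|\le\rho_j$, and $\rho_j$ decreases geometrically. ∎

**THEOREM 2.** *Let Assumptions 1 and 2 hold, and put $\Lambda=\log(16GR/\varepsilon)$. The centroid algorithm returns an $\varepsilon$-optimal point after at most*

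$$1+24\,m\Lambda^2+84\sqrt{\frac{m\Lambda LR^2}{\varepsilon}}$$

*calls to the subgradient oracle.*

*Proof.* Initially $M_f(x)-M^*\le GR=4\Delta$. By Proposition 6, the inequality $M_f(x)-M^*\le4\Delta$ holds at each visit to Step 1. Hence the output is $\varepsilon$-optimal.

There are at most $\lceil\log_2(GR/\varepsilon)\rceil\le2\Lambda$ stages. Their values of $\Delta$ halve and exceed $\varepsilon/4$, so $\sum\Delta^{-1/2}\le7\varepsilon^{-1/2}$. Each stage makes at most

$$12\,mT\Lambda\le12\,m\Lambda+12\sqrt{m\Lambda LR^2/\Delta}$$

calls. Summing, and adding the initial call, gives the result. ∎

## 5. Examples and a lower bound.

Two examples show how far these bounds can be improved. We allow a stronger oracle: at each trial point the method sees *all* the values $f_1,\dots,f_m$, and then chooses one function whose gradient it receives. The first example is a direct sum of copies of the classical hard quadratic [18], [19, §2.1]. Direct sums were used for averages of functions in [23].

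Fix a deterministic method that makes at most $N$ calls. Let $n\ge2N+m+1$, let $W$ be the ball of radius $R$ about the origin, and put $J=\lfloor N/m\rfloor+1$.

We choose orthonormal vectors $e_{ij}$, $i\in[M]$, $1\le j\le J$, as the method runs. When it asks for the gradient of $f_i$ for the $j$th time, with $j\le J$, we choose $e_{ij}$ orthogonal to the vectors already chosen and to all trial points so far, including the current one. At the end we choose the remaining vectors orthogonal also to the output $\hat x$. This is possible because $N+1+mJ\le n$.

Write $y_{ij}(x)=\langle e_{ij},x\rangle$. Some function $f_\iota$ has its gradient requested at most $J-1$ times, and so

$$y_{\iota J}(\hat x)=0.\tag{5.1}$$

**5.1. Example 1.** Put $s=R/\sqrt{mJ}$ and

$$f_i(x)=\frac L8\Big[(s-y_{i1})^2+\sum_{j=1}^{J-1}(y_{ij}-y_{i,j+1})^2\Big].$$

These functions are convex with $L$-Lipschitz gradients. Suppose that $e_{i1},\dots,e_{ij}$ were chosen before a given call. At that trial point the later coordinates of block $i$ vanish. Hence the value of $f_i$ involves only those $j$ vectors, and its gradient involves at most one more. All the answers can therefore be given as the method runs, and they agree with the final functions.

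The point $x^*=s\sum_{i,j}e_{ij}$ has norm $R$, and $M_f(x^*)=0$. By (5.1), the $J$ differences in $f_\iota(\hat x)$ sum to $s$. The Cauchy–Schwarz inequality gives

$$M_f(\hat x)-M^*\ge\frac{Ls^2}{8J}=\frac{LR^2}{8mJ^2}.\tag{5.2}$$

**5.2. Example 2.** Let $N<m$, so that $J=1$, and take $f_i(x)=-c\,y_{i1}(x)$ with $c>0$. The answers are consistent for the same reason. By (5.1), $M_f(\hat x)\ge0$, whereas $M^*\le-cR/\sqrt m$. The error can be made as large as we please by the choice of $c$.

**THEOREM 3.** *Let $n\ge2N+m+1$, let $W$ be a ball of diameter $D$, and put $K=LD^2/\varepsilon$. Suppose that a deterministic method, making at most $N$ calls to the oracle of this section, returns an $\varepsilon$-optimal point for every problem satisfying Assumption 1. Then*

$$N\ge\max\{m,\ \sqrt{mK/128}\}.$$

*Proof.* Example 2 gives $N\ge m$, so that $J\le2N/m$. Then (5.2), with $D=2R$, gives $\varepsilon\ge mLD^2/(128N^2)$. ∎

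In Example 1 the point $x^*$ is an unconstrained minimizer, and the gradients are bounded by $3LR$ on the ball of radius $2R$. Thus, when $G\ge3LR$ and the dimension is large, the last term in Theorem 2 is optimal among deterministic methods up to a factor of order $\sqrt\Lambda$.

## 6. Conclusions.

For smooth convex functions, convergence by a direct method requires neither strict complementarity nor a unique solution, and one active gradient per iteration is enough. In high dimension, and for $K\ge m\log^22m$, the number of gradients that a deterministic method needs is of order exactly $\sqrt{mK}$. For smaller $K$, Theorems 1 and 3 differ by at most a factor of order $\log2m$.

These results are proved for the algorithms of §3, not for the algorithm of [5], and they do not settle the superlinear rate conjectured there. They count oracle calls. One call may require all $m$ function values, so they do not improve the bounds of [1], [3], [4] on individual function values. We have not bounded the arithmetic spent on the auxiliary problems, and we report no numerical experiments.

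Two questions remain. The first is whether the term $m\log2m$ in Theorem 1 can be reduced to $m$. The second is whether the bound of that theorem, with no dependence on $G$, can be attained when the oracle does not name the active function.
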